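\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tc}{t_{\mathrm{cov}}}
\newcommand{\tauc}{\tau_{\mathrm{cov}}}
\newcommand{\kk}{\underline{k}}
\newcommand{\hn}{\mathfrak{h}}
\newcommand{\OP}{O_{\P}}

\begin{document}

\title[Fluctuations of the cover time of a random graph]
{A Central Limit Theorem and a phase transition for the expected cover time
of a random walk on a random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the expected cover time of simple random walk on the Erd\H{o}s-R\'enyi
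graph $\mathcal G(n,p)$ as a function of the graph, assuming that
$np/\log n\to c\in(1,\infty]$ and $\limsup p<1$. We show that it obeys a Central
Limit Theorem if and only if $c\ge c^*=1.3979\ldots$, where $c^*$ solves
$(c-1)\log\frac{c}{c-1}=\frac12$. For $1<c<c^*$ its subsequential limit laws are
semistable with infinite variance. The scaling is explicit in all cases. For fixed
$p\in(0,1)$ we also compute the centering, which determines the expected cover
time up to an additive error that tends to $0$ in probability.
\end{abstract}

\maketitle

\section{Introduction}

When the randomness of a walk on a random graph is averaged out, its expected
hitting, meeting and cover times remain random, because they depend on the graph.
For each of them one may ask for a law of large numbers and then for the
fluctuations around it. In this paper we answer the second question for the cover
time of Erd\H{o}s-R\'enyi graphs above the connectivity threshold.

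Let $G$ be a realization of $\mathcal G(n,p)$, with vertices $1,\dots,n$, edge set
$E$ and degrees $d_v$. Our standing assumption on $p=p_n$ is
\begin{equation}\label{ass}
\frac{np}{\log n}\longrightarrow c\in(1,\infty]
\qquad\text{and}\qquad \limsup_{n\to\infty}p<1 .
\end{equation}
Then $G$ is asymptotically almost surely (a.a.s.) connected. We write $\P,\E,\V$
for probability, expectation and variance with respect to the graph, and
$\bP_x,\bE_x$ for simple random walk $(X_t)$ on $G$ started in $x$. Its invariant
distribution is $\pi_v=d_v/2|E|$. If $\tau_v$ is the hitting time of $v$, then
$H_v:=\bE_\pi\tau_v$ is the \emph{average target hitting time}, and the walk has
seen the whole graph at time $\tauc:=\max_v\tau_v$. We put
\[
\tc^x:=\bE_x\tauc,\qquad \tc^\pi:=\bE_\pi\tauc,\qquad \tc:=\max_x\tc^x,
\]
and call $\tc$ the \emph{(expected) cover time} of $G$.

For averaged hitting times a law of large numbers is due to L\"owe and Torres
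\cite{LT14}. The study of their fluctuations was begun by L\"owe and Terveer, who
obtained Central Limit Theorems (CLTs) for the average starting hitting time
\cite{LTa} and for $H_v$ \cite{LTb}; see also \cite{OS23}. Recently van Belle and
Klimovsky \cite{BK26} proved a CLT for the expected meeting time of two walks in
the case $c=\infty$ of \eqref{ass}. Hitting and meeting times are given by exact
spectral or resolvent formulas. There is no comparable formula for the cover time,
and to our knowledge only its leading order has been determined under \eqref{ass}.
Jonasson \cite{Jon98} showed that $\tc\sim n\log n$ a.a.s.\ if $c=\infty$, and
Cooper and Frieze \cite{CF07} showed that
\[
\tc=(1+o(1))\,c\log\Bigl(\frac{c}{c-1}\Bigr)\,n\log n\qquad\text{a.a.s., if }1<c<\infty .
\]
The comparison with the Gaussian free field \cite{DLP12,Zha18} also concerns the
leading order. Limit laws for $\tauc$ are known on tori, on many transitive graphs
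and on random regular graphs \cite{Bel13,BHT22,HK26}. They live on the scale of a
hitting time, which here is $n$. The fluctuations of $\tc$ turn out to be smaller
than this by a power of $n$, and for fixed $p$ they are smaller than a single step
of the walk.

To state the results, let $Z\sim\mathrm{Bin}(n-1,p)$ and
\[
s:=1-\frac1c\in(0,1],\qquad s_n:=1-\frac{1-n^{-1/(n-1)}}{p},\qquad
w_n:=\frac{(1-p)\log^2n}{np}.
\]
Thus $n\,\E s_n^Z=1$ and $s_n\to s$. If $c<\infty$, let $a\in(0,1)$ solve
$c(1-a+a\log a)=1$, and put
\[
k_n:=\min\{k:\ n\P(Z=k)\ge1\},\qquad \rho_n:=n\P(Z=k_n).
\]
Then $k_n\sim anp$ locates the minimal degree, and $1\le\rho_n\le 1/a+o(1)$.
Finally, $c^*=1.3979\ldots$ is the unique solution of
$(c-1)\log\frac c{c-1}=\frac12$, $\Gamma$ is the Gamma function, and $\Rightarrow$
stands for convergence in distribution.

\begin{theorem}\label{main}
Assume \eqref{ass}. There is a deterministic sequence $(b_n)$ with the following
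properties.
\begin{enumerate}
\item[(a)] If $c^*<c\le\infty$, then
\[
\frac{\tc-b_n}{\sigma_n}\Rightarrow\mathcal N(0,1),\qquad\text{where}\quad
\sigma_n^2=\frac{\Gamma(s)^2}{s^2}\,n\,\bigl(e^{w_n}-1-w_n\bigr).
\]
\item[(b)] If $c=c^*$, the same convergence holds with
$\sigma_n^2=\Gamma(s)^2s^{-2}\,n^3\,\E[s_n^{2Z};Z\ge k_n]$.
\item[(c)] If $1<c<c^*$, then along every subsequence on which $\rho_n\to\rho$,
\[
\frac{\tc-b_n}{n\,s_n^{k_n}}\Rightarrow
\frac{\Gamma(a/s)}{s}\sum_{j\in\mathbb Z}s^j\bigl(N_j-\rho a^{-j}\bigr),
\]
where the $N_j$ are independent Poisson variables with means $\rho a^{-j}$. This
law is semistable with index $\log a/\log s\in(1,2)$.
\end{enumerate}
In particular, $\tc$ is asymptotically normal if and only if $c\ge c^*$. All
statements also hold for $\tc^\pi$ and for $\tc^1$.
\end{theorem}

For $np=c\log n$ the fluctuations are therefore of order $n^{(1+1/c)/2}$ if
$c>c^*$, and $n^{1+ac\log s+o(1)}$ if $1<c<c^*$. For $np\gg\log^2n$ we have
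$\sigma_n\sim(1-p)\log^2n/(p\sqrt{2n})$. In (a) and (b) one may of course center at
a median. For fixed $p$ we can give the centering explicitly. Let
$\hn_n:=\sum_{k=1}^n1/k$.

\begin{theorem}\label{dense}
Let $p\in(0,1)$ be fixed. Then
\[
\frac{p\sqrt{2n}}{(1-p)\log^2n}
\Bigl(\tc-\Bigl(n+\frac1p-2\Bigr)\hn_n-\frac{1-p}{2p}\Bigl(\hn_n^2+\frac{\pi^2}6\Bigr)+1\Bigr)
\Rightarrow\mathcal N(0,1).
\]
\end{theorem}

Taking $p=1/2$, almost all graphs on $n$ vertices have cover time
\[
n\hn_n+\tfrac12\hn_n^2+\tfrac{\pi^2}{12}-1+o(1).
\]
The boundary cases $c=1$ and $p\to1$ are not treated here.

The proof starts with a deterministic result, Theorem \ref{det}. On a nearly regular
graph with strong expansion, it compares the cover time with the expected maximum of
\emph{independent} exponential variables with means $H_v+1$. Treating hitting times
as independent exponentials is a familiar heuristic (see e.g.\ \cite{MB17}), and the
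exponential approximation of a single hitting time is classical \cite{AB92,CF07}.
What we need is a far smaller error than these sources provide. We get it by
interpolating between $\bP_x(\tauc\le t)$ and $\prod_v\bP_x(\tau_v\le t)$ with a
product of martingales, corrected by their conditional covariances.

We then reduce the expected maximum to a statistic of the degrees which behaves like
$\sum_vs_n^{d_v}$. Such a sum resembles the partition function of the random energy
model, and this explains the transition. Its second moment comes from degrees close
to $s^2np$, and these do not occur in $G$ when $c<c^*$. For sums of independent
random exponentials this mechanism is known from \cite{BKL02,BBM05}, and semistable
limits appear in the lattice case \cite{Kab12}. Two further features are shared with
\cite{BK26}: a large remainder is controlled through the influence of single edges,
and in dense graphs the term linear in the edges cancels, so that a degenerate
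U-statistic remains.

Section \ref{sec:spec} contains the spectral estimates, and Section \ref{sec:rew}
the comparison with independent exponentials. The reduction to a degree statistic
$S_n$ is carried out in Section \ref{sec:deg}, and the limit laws of $S_n$ are found
in Section \ref{sec:lim}. Section \ref{sec:proof} completes the proofs of both
theorems. Facts about binomial variables and degree statistics are deferred to an
appendix.

\section{Spectral decomposition of the hitting probabilities}\label{sec:spec}

Throughout, $L:=\log n$, $d:=np$, and $n$ is large. The letters $C,\delta$ denote
positive constants that do not depend on $n$ and may change from line to line. We
write $O^*(y)$ for a quantity of modulus at most $L^Cy$, and $\|\cdot\|$ for the
Euclidean norm and its operator norm. Let $A$ be the adjacency matrix,
$D:=\mathrm{diag}(d_v)$ and $W:=A-p\one\one^T$. Given a constant $K_0$, we call a
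graph \emph{good} if
\begin{equation}\label{good}
\|W\|\le K_0\sqrt d,\qquad d_v\ge d/K_0,\qquad |d_v-d|\le K_0\sqrt{dL}\quad\text{for all }v .
\end{equation}
In this section and the next one, $G$ is a fixed good graph, $L\le d\le n$, and
constants depend on $K_0$ only. Note that $d_v\asymp d$ and $\pi_v\asymp1/n$.

We let the walk jump at the times of a Poisson process $(J_t)$ of rate one. This
changes neither $H_v$ nor $\tc^x$. Put $P:=D^{-1}A$, $P_t:=e^{t(P-I)}$ and
$Q:=P-\one\pi^T$, so that $Q^k=P^k-\one\pi^T$ for $k\ge1$. The matrix
$D^{-1/2}AD^{-1/2}$ is within $C/\sqrt d$ of a matrix of rank one. Hence all
eigenvalues of $P$ but one are $O(d^{-1/2})$, the graph is connected, and
\begin{equation}\label{mix}
\|Q^k\|\le(C/\sqrt d)^k,\qquad |Q(x,y)|\le C/d,\qquad |P_t(x,y)-\pi_y|\le Ce^{-t/2}.
\end{equation}
For $0\le\lambda\le C/n$ define
\[
Y_\lambda:=\sum_{k\ge1}\frac{Q^k}{(1-\lambda)^{k}},\qquad
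U(x,y):=\frac1n+\sum_{k\ge1}e^{k/L}\bigl(|Q^k(x,y)|+|Q^k(y,x)|\bigr),
\]
and let $Y:=Y_0$, $\bar U:=I+U$. We have $Y_\lambda\one=0$, $\pi^TY_\lambda=0$,
$\pi_xY(x,y)=\pi_yY(y,x)$ and $\|Y\|\le C/\sqrt d$. Moreover, entrywise,
\begin{equation}\label{U}
\frac1n\le U\le\frac Cd,\qquad \sum_yU(x,y)\le CL,\qquad |Y_\lambda|\le U,\qquad
|Y_\lambda-Y|\le \frac{CL}{n}\,U .
\end{equation}
For the row sums use that the rows and columns of $Q^k$ have bounded $\ell^1$-norm
when $k\le L$, and \eqref{mix} when $k>L$. The last bound follows from
$(1-\lambda)^{-k}-1\le CLe^{k/L}/n$.

The identity $\pi_vH_v=\sum_{k\ge0}(P^k(v,v)-\pi_v)$, see \cite[Lemma 2.11]{AF},
gives
\begin{equation}\label{nu}
\nu_v:=\frac1{H_v+1}=\frac{\pi_v}{1+Y(v,v)} .
\end{equation}
For a set $S$ of vertices let $\tau_S$ be its hitting time and $\lambda_S$ the
smallest eigenvalue of the restriction of $I-P$ to $S^c$. Let $\psi_S\ge0$ be a
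corresponding eigenfunction, extended by $0$ on $S$ and normalized by
$\pi(\psi_S)=1-\lambda_S$. Put $\alpha_S:=\pi(\psi_S)/\pi(\psi_S^2)$. In indices we
abbreviate $\{v\}$ and $\{u,v\}$ by $v$ and $uv$.

\begin{lem}\label{eig}
For $1\le|S|\le4$ and all $x$,
\begin{equation}\label{e1}
|\psi_S(x)-1|\le C\sum_{v\in S}\bar U(x,v),\quad
\lambda_S=\sum_{v\in S}\nu_v+O\Bigl(\frac1{nd}\Bigr),\quad
\alpha_S=1+O^*\Bigl(\frac1{nd}\Bigr).
\end{equation}
For $x\ne v$,
\begin{equation}\label{e2}
\lambda_v=\nu_v+O^*\Bigl(\frac1{n^2d}\Bigr),\qquad
\psi_v(x)=1-Y(x,v)+O^*\Bigl(\frac{U(x,v)}d\Bigr).
\end{equation}
For $u\neq v$ we have
$\lambda_u+\lambda_v-\lambda_{uv}=2\pi_uY(u,v)+O^*(U(u,v)/nd)$, and for all $x$ we
have $\sum_{u\ne v}|\psi_{uv}(x)-\psi_u(x)\psi_v(x)|=O^*(1)$.
\end{lem}

\begin{proof}
Write $\lambda=\lambda_S$ and $\psi=\psi_S$. The Rayleigh quotient of $1_{S^c}$
shows that $\lambda\le C/n$. The eigenvalue equation says that
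$P\psi=(1-\lambda)(\psi+\beta)$ with a function $\beta=\beta^S\ge0$ supported on
$S$. Since $P\psi=(1-\lambda)\one+Q\psi$, this becomes
$(I-Q/(1-\lambda))\psi=\one-\beta$. Inverting, and then integrating against $\pi$,
we find
\begin{equation}\label{key}
\psi=\one-\beta-Y_\lambda\beta,\qquad \lambda=\sum_{v\in S}\pi_v\beta(v).
\end{equation}
The second equation gives $\beta\le C$. On $S$ the first one reads
$\beta+Y_\lambda\beta=1$, so $\beta=1+O(1/d)$ there. This proves the first two
claims in \eqref{e1}. As $\psi\beta=0$ and $\pi^TY_\lambda=0$,
\[
\pi(\psi)-\pi(\psi^2)=\pi(\psi\,Y_\lambda\beta)=\pi\bigl((\psi-1)Y_\lambda\beta\bigr)=O(L/nd),
\]
which is the third. For a single vertex,
$\beta^v(v)=(1+Y_\lambda(v,v))^{-1}$, and \eqref{e2} follows from \eqref{U},
\eqref{nu} and \eqref{key}. For a pair,
\[
\beta^{uv}(u)=\frac{1-Y_\lambda(u,v)\beta^{uv}(v)}{1+Y_\lambda(u,u)}
=\beta^u(u)-Y(u,v)+O^*\Bigl(\frac{U(u,v)}d\Bigr).
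\]
Inserting this in \eqref{key} gives the claim on $\lambda_{uv}$. It also shows that
for $x\notin\{u,v\}$
\[
\psi_{uv}(x)-\psi_u(x)\psi_v(x)=O^*\bigl(U(u,v)(U(x,u)+U(x,v))+U(x,u)U(x,v)\bigr).
\]
The left side vanishes for $x\in\{u,v\}$. Now sum over $u,v$.
\end{proof}

Set $t_1:=10L/\min_v\pi_v\asymp nL$ and
\begin{gather*}
q_v(t):=e^{-\nu_vt},\qquad q(t):=e^{-t/n},\qquad h_v(x,t):=\bP_x(\tau_v>t),\\
\kappa_{uv}(x,t):=\bP_x(\tau_{uv}>t)-h_u(x,t)h_v(x,t).
\end{gather*}
If $d\ge L^3$, then $n\nu_v=1+O(\sqrt{L/d})$, and therefore
\begin{equation}\label{flat}
q_v(t)\asymp q(t),\qquad q_v(t)=q(t)\bigl(1+O(L^{3/2}/\sqrt d)\bigr)\qquad\text{for }t=O(nL).
\end{equation}

\begin{prop}\label{hit}
The following holds uniformly in $0\le t\le t_1$ and in the vertices.
\begin{enumerate}
\item[(a)] If $1\le|S|\le4$, then
$\bP_x(\tau_S>t,X_t=y)\le C\,P_t(x,y)\prod_{v\in S}q_v(t)$.
\item[(b)] $h_v(x,t)=q_v(t)(1+O^*(\bar U(x,v)))$. If $t\ge L^2$ and $x\ne v$, then
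more precisely $h_v(x,t)=q_v(t)(1-Y(x,v)+O^*(U(x,v)/d))$.
\item[(c)] If $d\ge L^3$, then, with $q=q(t)$ and sums over $u\ne v$,
\begin{gather*}
\sum|\kappa_{uv}(x,t)|=O^*(nq^2),\qquad \sum\kappa_{uv}(x,t)=O^*(nq^2/d),\\
\sum|\kappa_{uv}(x,t)-\kappa_{uv}(y,t)|=O^*(q^2).
\end{gather*}
\end{enumerate}
\end{prop}

\begin{proof}
By interlacing, the remaining eigenvalues of $I-P$ on $S^c$ are at least $1/2$. So
for all $t\ge0$
\begin{equation}\label{specdec}
\begin{split}
\bP_x(\tau_S>t,X_t=y)&=\frac{\psi_S(x)\psi_S(y)\pi_y}{\pi(\psi_S^2)}e^{-\lambda_St}+O(e^{-t/2}),\\
\bP_x(\tau_S>t)&=\alpha_S\psi_S(x)e^{-\lambda_St}+O(ne^{-t/2}).
\end{split}
\end{equation}
For $L^2\le t\le t_1$ the errors are smaller than any power of $n$, whereas
$q_v(t)\ge n^{-C}$. We will not mention them again.

(a) For $t\le n$ the product is bounded below and the claim is trivial. For
$n\le t\le t_1$ use \eqref{specdec}, \eqref{e1}, $t_1/nd\le C$ and
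$P_t(x,y)\ge\pi_y/2$.

(b) For $t\ge L^2$ both claims follow from \eqref{specdec}, \eqref{e1} and
\eqref{e2}. For $t\le L^2$ we have $q_v(t)=1+O^*(1/n)$ and
\[
1-h_v(x,t)\le\sum_{k\ge0}\bP(J_t\ge k)P^k(x,v)\le C(1+t)\bar U(x,v).
\]

(c) Note that $\kappa_{uv}$ is the covariance of the events $\{\tau_u\le t\}$ and
$\{\tau_v\le t\}$. Hence $\sum|\kappa_{uv}|\le2\bE(1+J_t)^2$, which settles the case
$t\le L^2$. For $t\ge L^2$,
\[
\kappa_{uv}(x,t)=\alpha_u\alpha_ve^{-(\lambda_u+\lambda_v)t}
\Bigl[\chi_{uv}+\chi_{uv}(\psi_{uv}(x)-1)+\bigl(\psi_{uv}(x)-\psi_u(x)\psi_v(x)\bigr)\Bigr],
\]
where by Lemma \ref{eig} (the exponent is bounded by \eqref{e1})
\[
\chi_{uv}:=\frac{\alpha_{uv}}{\alpha_u\alpha_v}e^{(\lambda_u+\lambda_v-\lambda_{uv})t}-1
=2t\pi_uY(u,v)+O^*\Bigl(\frac{U(u,v)}d\Bigr).
\]
By Lemma \ref{eig} and \eqref{flat}, the second and third terms in the bracket
contribute $O^*(q^2)$ to $\sum|\kappa_{uv}|$. The contribution of the first term to
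$\kappa_{uv}$ does not depend on $x$ and equals
$q_uq_v(2t\pi_uY(u,v)+O^*(U(u,v)/d))$. This proves the first and the third bound.
For the second one, observe that
\[
\sum_{u,v}\pi_uY(u,v)q_uq_v=\sum_{u,v}\pi_uY(u,v)(q_u-q)(q_v-q)=O^*(q^2/d)
\]
by \eqref{flat}, and that the terms with $u=v$ on the left add up to $O(q^2/d)$.
\end{proof}

\section{Rewriting the cover time}\label{sec:rew}

Consider independent exponential variables with means $H_v+1$. The distribution
function and the expectation of their maximum are
\[
\Phi(t):=\prod_v(1-q_v(t))\qquad\text{and}\qquad F:=\int_0^\infty(1-\Phi(t))\,dt .
\]
Define $t_0$ by $\sum_vq_v(t_0)=L^2$. Then $L^2\le t_0\le t_1$ and
$\Phi(t_0)\le e^{-L^2}$.

\begin{theorem}\label{det}
Let $G$ be good and $d\ge L$.
\begin{enumerate}
\item[(a)] $\tc^\pi=F+O^*\bigl(n\sum_vq_v(t_0)^2\bigr)$ and $0\le\tc-\tc^\pi\le2L^2$.
\item[(b)] If $d\ge L^3$, then $\tc^x=F-1+O(\sqrt n\,L^{3/2}/d)$, uniformly in $x$.
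\end{enumerate}
\end{theorem}

The main step is to show that the hitting times are almost independent.

\begin{lem}\label{indep}
For all $x$ and $t_0\le t\le t_1$, the difference
$\bP_x(\tauc\le t)-\prod_v(1-h_v(x,t))$ is $O^*(\sum_vq_v(t)^2)$. If $d\ge L^3$, it
is $O^*(1/nd)$.
\end{lem}

\begin{proof}
Fix $t$. Given the walk up to time $r\le t$, the events $\{\tau_v\le t\}$ have
conditional probabilities and covariances
\[
M_v(r)=1-1_{\{\tau_v>r\}}h_v(X_r,t-r),\qquad
K_{uv}(r)=1_{\{\tau_{uv}>r\}}\kappa_{uv}(X_r,t-r).
\]
These are functions of $r$ and of the finite Markov chain formed by $X_r$ and the
set of visited vertices, and they are smooth in $r$. For such a function $\Psi$, let
$\Delta\Psi$ be the change caused by a jump from $y=X_r$ to $z$, and let
$\langle\cdot\rangle$ denote the average over $z$ with weights $P(y,z)$. With
$\mathcal D\Psi:=\partial_r\Psi+\langle\Delta\Psi\rangle$, Dynkin's formula reads
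\[
\bE_x\Psi(t)-\Psi(0)=\int_0^t\bE_x\mathcal D\Psi(r)\,dr .
\]
The product rule is
$\mathcal D(\Psi\Psi')=\Psi\mathcal D\Psi'+\Psi'\mathcal D\Psi+\langle\Delta\Psi\Delta\Psi'\rangle$.
Since $M_v$ and $K_{uv}+M_uM_v$ are martingales,
\begin{equation}\label{drift}
\mathcal DM_v=0,\qquad \mathcal DK_{uv}=-\langle\Delta M_u\Delta M_v\rangle .
\end{equation}
Furthermore,
\begin{equation}\label{jumps}
\begin{split}
\Delta M_v&=1_{\{\tau_v>r\}}\bigl(h_v(y,t-r)-h_v(z,t-r)\bigr),\\
\Delta K_{uv}&=1_{\{\tau_{uv}>r\}}\bigl(\kappa_{uv}(z,t-r)-\kappa_{uv}(y,t-r)\bigr).
\end{split}
\end{equation}
This includes jumps to $u$ or $v$, because $h_v$ vanishes at $v$, and $\kappa_{uv}$
vanishes at $u$ and at $v$.

\emph{First order.} Let $\Psi_1:=\prod_vM_v$. Then $\Psi_1(t)=1_{\{\tauc\le t\}}$ and
$\Psi_1(0)=\prod_v(1-h_v(x,t))$. The product is multilinear, and all its partial
derivatives on $[0,1]^n$ are bounded by $1$. Taylor's formula and \eqref{drift} thus
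give $|\mathcal D\Psi_1|\le\sum_{u<v}\langle|\Delta M_u\Delta M_v|\rangle$. Put
$f(y):=\sum_v\bar U(y,v)q_v(t)$. By \eqref{jumps}, Proposition \ref{hit}(a),(b) and
$q_v(r)q_v(t-r)=q_v(t)$,
\[
\bE_x|\mathcal D\Psi_1(r)|\le L^C\sum_{y,z}P_r(x,y)P(y,z)\bigl(f(y)+f(z)\bigr)^2 .
\]
We have $\int_0^tP_r(x,y)\,dr\le CL$ by \eqref{mix}, $\sum_yP(y,z)\le C$, and
$\|f\|^2\le CL^2\sum_vq_v(t)^2$ by \eqref{U} and the symmetry of $U$. The first claim
follows.

\emph{Second order.} Let $d\ge L^3$. Then $q(t)=O^*(1/n)$ by \eqref{flat}. Define
\[
\Psi_2:=\Psi_1+\sum_{u<v}K_{uv}\Pi_{uv},\qquad \Pi_{uv}:=\prod_{w\ne u,v}M_w .
\]
Again $\Psi_2(t)=1_{\{\tauc\le t\}}$. We now expand $\Delta\Psi_1$ to second order.
The resulting term $\sum_{u<v}\Pi_{uv}\langle\Delta M_u\Delta M_v\rangle$ cancels
against $\sum_{u<v}\Pi_{uv}\mathcal DK_{uv}$. What remains of $\mathcal D\Psi_2$ are
the Taylor remainder and the terms $\langle\Delta K_{uv}\Delta\Pi_{uv}\rangle$ and
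$K_{uv}\mathcal D\Pi_{uv}$. Hence, with sums over distinct indices,
\[
|\mathcal D\Psi_2|\le\Bigl\langle\sum|\Delta M_u\Delta M_v\Delta M_w|
+\sum|\Delta K_{uv}\Delta M_w|+\sum|K_{uv}\Delta M_w\Delta M_{w'}|\Bigr\rangle .
\]
Each summand carries the indicator that its three or four indices are unvisited at
time $r$. We bound its expectation on $\{X_r=y\}$ by Proposition \ref{hit}(a), and
then sum over the indices using Proposition \ref{hit}(c) and
\[
\sum_w|h_w(y,t-r)-h_w(z,t-r)|=O^*(q(t-r)).
\]
This yields $\bE_x|\mathcal D\Psi_2(r)|=O^*(q(t)^3+nq(t)^4)=O^*(n^{-3})$, and so
$\bP_x(\tauc\le t)=\Psi_2(0)+O^*(n^{-2})$. Finally,
$\Pi_{uv}(0)=\Psi_1(0)+O^*(1/n)$. The first two bounds of Proposition \ref{hit}(c)
therefore give $\Psi_2(0)-\Psi_1(0)=O^*(1/nd)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{det}]
For $t\ge t_1$ both $q_v(t)$ and $h_v(x,t)$ are at most $Ce^{-\pi_vt/2}$, by
\eqref{specdec}. So these times contribute $O(n^{-3})$ to $F$ and to
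$\tc^x=\int_0^\infty\bP_x(\tauc>t)\,dt$.

(a) Let $t_0\le t\le t_1$. By Proposition \ref{hit}(b),
\[
\sum_x\pi_x\Bigl|\prod_v(1-h_v(x,t))-\Phi(t)\Bigr|\le\sum_{x,v}\pi_x|h_v(x,t)-q_v(t)|=O^*(1/n).
\]
Since $\sum_vq_v(t_0)^2\ge1/n$, Lemma \ref{indep} gives
$\bP_\pi(\tauc\le t)=\Phi(t)+O^*(\sum_vq_v(t_0)^2)$. This extends to $t\le t_0$,
because both distribution functions are monotone and $\Phi(t_0)\le e^{-L^2}$.
Integration proves the first claim. For the second, we ignore the vertices visited
before time $L^2$ and use \eqref{mix}. This gives
$\tc^x\le L^2+(1+n^{-2})\tc^\pi$, and $\tc^\pi\le t_1+1$.

(b) Let $t_0\le t\le t_1$ and $\epsilon:=\sqrt nL^{3/2}/d$. As $h_x(x,t)=0$,
Proposition \ref{hit}(b) shows that
\[
\prod_v(1-h_v(x,t))=\frac{\Phi(t)}{1-q_x(t)}\exp\Bigl(\sum_vY(x,v)q_v(t)+O^*\Bigl(\frac1{nd}\Bigr)\Bigr).
\]
Since $Y\one=0$, the sum is at most
$\|Y\|\sqrt n\max_v|q_v(t)-q(t)|\le C\epsilon\,q(t)$ in modulus. By \eqref{flat},
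both $q_x$ and $\Phi'/\Phi=\sum_v\nu_vq_v/(1-q_v)$ are comparable to $q$ and equal
to $q(1+O(\epsilon))$. Together with Lemma \ref{indep} we obtain
\[
\bP_x(\tauc\le t)=\Phi(t)+(1+O(\epsilon))\Phi'(t)+O^*(1/nd).
\]
In particular $\bP_x(\tauc\le t_0)=O^*(1/nd)$, which takes care of $t\le t_0$. As
$\Phi(t_1)-\Phi(t_0)=1+O(n^{-3})$, integration gives
$\tc^x=F-1+O(\epsilon)+O^*(1/d)$. The last term is $o(\epsilon)$.
\end{proof}

\section{From the hitting times to the degrees}\label{sec:deg}

From now on $G$ is random and \eqref{ass} holds. We truncate small degrees at
\[
\kk:=\begin{cases}k_n-\lfloor\log\log L\rfloor,&c<\infty,\\ \lceil d/2\rceil,&c=\infty,\end{cases}
\qquad\text{and write}\quad \hat k:=\max(k,\kk).
\]
Then $\delta d\le\kk\le(1-\delta)d$, and a.a.s.\ no degree is smaller than $\kk$
(Lemma \ref{window}). By \cite[Theorem 5.2]{LR15}, for $d\ge L$ and every $r>0$
there is $C_r$ such that $\|A-\E A\|\le C_r\sqrt d$ with probability at least
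$1-n^{-r}$. Using this and Chernoff's bound, we fix $K_0$ such that the events
\[
\mathcal A:=\{\|W\|\le K_0\sqrt d\},\qquad
\mathcal B:=\{G\text{ is good and }\min\nolimits_vd_v\ge\kk\}
\]
satisfy $\P(\mathcal A)\ge1-n^{-20}$ and $\P(\mathcal B)\to1$.

We reparametrize time by a real variable $x$, setting
\begin{equation}\label{time}
t=\frac{2|E|\,\theta}{1-1/d},\qquad \theta=\theta(x):=-\log s_n+\frac xd .
\end{equation}
The relevant window is $\mathcal I:=[-x_0,x_1]$ with $x_0:=3s^{-1}\log L$ and
$x_1:=20Ld/\kk$. On $\mathcal I$ we have $\theta\asymp L/d$. Let
\[
m(x):=n\E e^{-\theta\hat Z},\qquad V(x):=n\E e^{-2\theta\hat Z},\qquad V_n:=V(0).
\]
The elementary properties of these functions are listed in Lemma \ref{window}. Our
degree statistic is
\begin{equation}\label{Sn}
S_n:=\sum_v\bigl(g(d_v)-\E g(Z)\bigr)+\Theta\sum_v(d_v-\E Z),
\end{equation}
where
\[
g(k):=n\int_{\mathcal I}e^{-m(x)-\theta(x)\hat k}\,dx,\qquad
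\Theta:=\theta(-x_0)+\frac1d\int_{\mathcal I}\bigl(1-e^{-m(x)}\bigr)dx .
\]
Finally, put $\eta:=\min(1,L^2/d)$ and $\Sigma_n:=n\eta\sqrt{V_n}$.

\begin{prop}\label{reduce}
There is a deterministic sequence $(b_n)$ such that
\[
\tc=b_n+\frac{S_n}{1-1/d}+\OP\bigl(L^{-1/2}\Sigma_n\bigr).
\]
The same holds for $\tc^\pi$ and $\tc^1$.
\end{prop}

We prepare the proof with three lemmas. Suppose that $\|W\|\le K_0\sqrt d+1$. This
holds on $\mathcal A$, and still holds after an edge is added. Then $d_v\le Cd$,
since $(1-p)^2d_v\le\|W\|^2$. With $\hat D:=\mathrm{diag}(\hat d_v)$, the Neumann
series for $R:=(\hat D-W)^{-1}$ gives
\begin{equation}\label{neumann}
\|R\|\le\frac Cd,\qquad\|R-\hat D^{-1}\|\le\frac C{d^{3/2}},\qquad
\|R-\hat D^{-1}-\hat D^{-1}W\hat D^{-1}\|\le\frac C{d^2}.
\end{equation}
The same bounds hold for $R^{(v)}$, the inverse of $\hat D-W$ with row and column
$v$ removed. Define $\eps_v$ by
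\[
1/R_{vv}=(1-1/d)(\hat d_v+\eps_v).
\]
If $\|W\|>K_0\sqrt d+1$, we set $\eps_v:=0$.

\begin{lem}\label{res}
On $\mathcal B$ we have $2|E|\nu_v=(1-1/d)(d_v+\eps_v)(1+\zeta_v)$ with a vector
$\zeta$ of norm $\|\zeta\|\le C/\sqrt{nd}$.
\end{lem}

\begin{proof}
On $\mathcal B$ we have $R=(D-A+p\one\one^T)^{-1}$. So $R\one=\one/d$, and $R$
inverts $D-A$ on $\one^\perp$. The function $f(y)=\bE_y\tau_v$ solves
$(D-A)f=2|E|(\pi-e_v)$, where $e_v$ is the unit vector at $v$. Hence
$H_v=(\pi-e_v)^Tf=2|E|(\pi-e_v)^TR(\pi-e_v)$. With $\pi':=\pi-\one/n$ this reads
\[
\frac{H_v+1}{2|E|}=R_{vv}+\Bigl(\frac1{2|E|}-\frac1{nd}\Bigr)-2(R\pi')_v+\pi'^TR\pi' .
\]
The vector $W\one=(d_v-d)_v$ has norm at most $K_0\sqrt{nd}$. Therefore
$\|\pi'\|\le C/\sqrt{nd}$ and $|2|E|-nd|\le K_0n\sqrt d$. As vectors indexed by $v$,
the last three terms thus have norm at most $C/(d\sqrt{nd})$, while
$R_{vv}\asymp1/d$.
\end{proof}

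For a function $f$ of the graph let $\nabla_{ij}f:=f(G\cup\{ij\})-f(G)$.

\begin{lem}\label{eps}
\begin{enumerate}
\item[(a)] $|\eps_v|\le C$.
\item[(b)] On $\mathcal A$ there is a matrix $B$ with nonnegative entries and
$\|B\|\le C$ such that $|\nabla_{ij}\eps_v|\le(B_{iv}+B_{jv})/d$ for all $v$ and
$i\ne j$.
\item[(c)] If $d\le L^2$, then $\E[\eps_v^2\mid d_v]\le C/d^2$ on $\{d_v\ge\kk\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $W_v$ be column $v$ of $W$ without its diagonal entry. By Schur's formula,
\begin{equation}\label{schur}
(1-1/d)\,\eps_v=p+\hat d_v/d-W_v^TR^{(v)}W_v .
\end{equation}
Since $\|W_v\|\le C\sqrt d$, this proves (a).

(b) Adding a missing edge $ij$ changes $\hat D-W$ by a matrix $M$ of norm at most
$2$, supported on $\{i,j\}^2$. The new inverse is $R'=R-R(M-MR'M)R$. For
$v\notin\{i,j\}$ it follows that $|\nabla_{ij}\eps_v|\le Cd^2(R_{iv}^2+R_{jv}^2)$.

For $v=i$ (and likewise $v=j$) we use \eqref{schur}. The vector $W_i$ increases by
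$e_j$, and the matrix inverted in $R^{(i)}$ increases by $0$ or $e_je_j^T$. By
\eqref{neumann}, both $R^{(i)}_{jj}$ and $(R^{(i)}W_i)_j$ are $O(1/d)$. The same
resolvent identity now gives $|\nabla_{ij}\eps_i|\le C/d$.

So we may take $B_{ii}=C$ and $B_{iv}=Cd^3R_{iv}^2$ for $v\ne i$. This matrix is
symmetric, and its row sums are bounded because
$\sum_{v\ne i}R_{iv}^2\le\|R-\hat D^{-1}\|^2\le C/d^3$.

(c) Condition on the set $N$ of neighbors of $v$. We may assume $\kk\le|N|\le Cd$,
as $\eps_v=0$ for larger $N$. Let $\ell$ be the number of edges inside $N$. For
$i\in N$ let $d_i^\circ$ be the number of neighbors of $i$ outside $N$, including
$v$. Replacing $W_v$ by the indicator of $N$ changes \eqref{schur} by
$O(\sqrt{d/n})$. The last bound in \eqref{neumann} and
$\sum_{i\in N}(d_i-d_i^\circ)=2\ell$ then give
\[
|\eps_v|\le C\Bigl|\sum_{i\in N}\Bigl(\frac1{\max(d_i^\circ,\kk)}-\frac1d\Bigr)\Bigr|
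+\frac{C\ell}{d^2}+\frac Cd .
\]
This is trivially true when $\eps_v$ was set to $0$. Conditionally on $N$ we have
$\E\ell^2\le1$, and the $d_i^\circ$ are i.i.d.\ with mean $d+O(1)$ and variance at
most $d$. For all $k\ge0$,
\[
\Bigl|\frac1{\hat k}-\frac1d\Bigr|\le\frac{C|k-d|}{d^2},\qquad
\Bigl|\frac1{\hat k}-\frac1d+\frac{k-d}{d^2}\Bigr|\le\frac{C(k-d)^2}{d^3}.
\]
So the summands have mean $O(d^{-2})$ and variance $O(d^{-3})$, and (c) follows.
\end{proof}

For $x\in\mathcal I$ put
\[
z_v:=e^{-\theta\hat d_v},\qquad \Xi(x):=\sum_vz_v-m(x),\qquad
\Lambda(x):=\sum_vz_v\bigl(e^{-\theta\eps_v}-1\bigr).
\]
Note that $\E\Xi=0$, $\E\|z\|^2=V(x)$, and that the first sum in \eqref{Sn} equals
$n\int_{\mathcal I}e^{-m}\,\Xi\,dx$.

\begin{lem}\label{ES}
Uniformly in $x\in\mathcal I$,
\[
\V\Xi\le C\eta V(x),\qquad \V\Lambda\le\frac{C\eta^2}{d}V(x)+n^{-15},\qquad
|\E\Lambda|\le C\sqrt{\eta/d}\,\bigl(m(x)+n^{-\delta}\bigr).
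\]
\end{lem}

\begin{proof}
We use the Efron-Stein inequality in the form
$\V f\le p\sum_{i<j}\E(\nabla_{ij}f)^2$. It gives
$\V\Xi\le2d\theta^2V(x)\le CL^2V(x)/d$, while $\V\Xi\le2V(x)$ by
Lemma \ref{degstat}(a). This is the first bound.

Adding an edge at $v$ does not change $z_v$ if $d_v<\kk$. So on $\mathcal A$, by
Lemma \ref{eps}(a),(b),
\[
|\nabla_{ij}\Lambda|\le C\sum_{v\in\{i,j\}}
\Bigl(\theta^2z_v|\eps_v|1_{\{d_v\ge\kk\}}+\frac\theta d(Bz)_v\Bigr).
\]
Off $\mathcal A$ we use $|\Lambda|\le Cn$. Hence
\[
\V\Lambda\le Cd\theta^4\sum_v\E[z_v^2\eps_v^2;d_v\ge\kk]+\frac{C\theta^2}dV(x)+n^{-15}.
\]
The second bound follows from Lemma \ref{eps}(c) if $d\le L^2$, and from
Lemma \ref{eps}(a) and $\theta\le CL/d$ if $d>L^2$. The third follows in the same way
from $|\E\Lambda|\le C\theta\sum_v\E z_v|\eps_v|$. Here, for $d\le L^2$, the event
$\{d_v<\kk\}$ is covered by Lemma \ref{window}(a).
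\end{proof}

\begin{proof}[Proof of Proposition \ref{reduce}]
We work on $\mathcal B$ and regard $q_v$, $\Phi$ and $\mu:=\sum_vq_v$ as functions
of $x$ via \eqref{time}. Let $x\in\mathcal I$ and $\bar m:=m+\E\Lambda$. By
Lemma \ref{res}, $q_v=z_ve^{-\theta\eps_v}(1+O(L|\zeta_v|))$. Thus
$q_v\le Cz_v\le1/2$ and
\[
\mu-\bar m=\Xi+(\Lambda-\E\Lambda)+O\bigl(L\|z\|/\sqrt{nd}\bigr).
\]
Since $L/\sqrt{nd}\le\eta/L$ and $d\ge L$, Lemma \ref{ES} gives
\begin{equation}\label{mu}
\E\bigl[(\mu-\bar m-\Xi)^2;\mathcal B\bigr]\le C\eta^2V(x)/L+n^{-14}.
\end{equation}

Next we linearize $\Phi$. Let $\varphi(y):=(1-y/n)^n$. Expanding $\log(1-q_v)$
around $\mu/n$ we get
\[
|\Phi-\varphi(\mu)|\le C\sum_v(q_v-\mu/n)^2=O^*(\eta\|z\|^2).
\]
The last step is trivial for $d\le L^3$ and follows from \eqref{flat} otherwise. We
have $|\varphi''|\le1$ on $[0,n]$ and $0\le\bar m\le Cm\le L^4$. The bound on
$\E\Lambda$ and $1/n\le\sqrt{\eta/d}$ give
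\begin{equation}\label{phi}
|\varphi(\bar m)-e^{-m}|+|\varphi'(\bar m)+e^{-m}|\le C\sqrt{\eta/d}\,(m+n^{-\delta})e^{-2m/3}.
\end{equation}
We expand $\varphi(\mu)$ around $\bar m$ and use \eqref{mu}, \eqref{phi},
$\V\Xi\le C\eta V(x)$ and Lemma \ref{window}(c). This yields
\[
\E\bigl[|\Phi-\varphi(\bar m)+e^{-m}\Xi|;\mathcal B\bigr]
\le C\eta L^{-1/2}e^{-m/2}\sqrt{V(x)}+O^*(\eta V_n).
\]
By Lemma \ref{window}(c), the integral of the right side over $\mathcal I$ is
$O(L^{-1/2}\Sigma_n/n)$.

The times outside the window are negligible. Indeed, $m(-x_0)=L^{3+o(1)}$, so by
\eqref{mu} and Lemma \ref{ES} we have $\mu(-x_0)\ge L^2$ a.a.s. Then
$\Phi\le e^{-L^2}$ to the left of $\mathcal I$. To the right of $\mathcal I$ we have
$1-\Phi\le ne^{-\theta\kk/2}$, whose integral is $O(n^{-9})$. Altogether,
\[
\Bigl(1-\frac1d\Bigr)F=2|E|\Bigl(\bar\Theta+\frac1d\int_{\mathcal I}e^{-m}\,\Xi\,dx\Bigr)
+\OP(L^{-1/2}\Sigma_n),
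\]
where $\bar\Theta:=\theta(-x_0)+d^{-1}\int_{\mathcal I}(1-\varphi(\bar m))\,dx$ is
deterministic. By \eqref{phi} and Lemma \ref{window}(b),
$\bar\Theta=\Theta+O(\sqrt\eta\,d^{-3/2})$. Moreover,
$\int_{\mathcal I}e^{-m}\Xi\,dx=\OP(\sqrt{\eta V_n})$, and $2|E|=\sum_vd_v$ differs
both from its mean and from $nd$ by $\OP(\sqrt{nd})$. Consequently
\[
\Bigl(1-\frac1d\Bigr)F=\bar\Theta\,n\E Z+S_n
+\OP\Bigl(L^{-1/2}\Sigma_n+\frac{\sqrt{n\eta}}d+\sqrt{\frac{n\eta V_n}d}\Bigr).
\]
The last two error terms are $O(\Sigma_n/L)$, because $V_n\ge1/2n$,
$d\sqrt\eta\ge L$ and $nd\eta\ge L^2$.

It remains to pass from $F$ to the cover times. If $d\ge L^3$, we use
Theorem \ref{det}(b), whose error is $O(L^{-1/2}\Sigma_n)$. Let $d<L^3$. Since
$\mu(-x_0)\ge L^2$ a.a.s., the sum $\sum_vq_v(t_0)^2$ is a.a.s.\ at most
$C\|z(-x_0)\|^2$, which has mean $O^*(V_n)$. As $1/2n\le V_n\le n^{-\delta}$, the
errors in Theorem \ref{det}(a) are $\OP(n^{-\delta}\Sigma_n)$. This settles $\tc$ and
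$\tc^\pi$. Finally, $\sum_y\pi_y(\tc-\tc^y)\le2L^2$ on $\mathcal B$, and the terms are
nonnegative. By symmetry, $\E[\tc-\tc^1;\mathcal B]\le CL^2$.
\end{proof}

\section{Limit theorems for $S_n$}\label{sec:lim}

\begin{prop}\label{limit}
Statements (a)--(c) of Theorem \ref{main} hold with $S_n$ in place of $\tc-b_n$. In
each case, $L^{-1/2}\Sigma_n$ is of smaller order than the normalizing sequence.
\end{prop}

We begin with an orthogonal expansion. For a pair $e$ of vertices let
$\xi_e:=A_e-p$. With $m_0(x):=n\E e^{-\theta Z}$ and
$\beta(x):=(1-e^{-\theta})/(1-p+pe^{-\theta})$ we have
\begin{equation}\label{prod}
ne^{-\theta d_v}=m_0(x)\prod_{e\ni v}\bigl(1-\beta(x)\xi_e\bigr).
\end{equation}
Here $m_0(0)=1$ and $\beta(0)=(n^{1/(n-1)}-1)/p$. Therefore
\begin{equation}\label{w}
(n-1)p(1-p)\beta(0)^2=w_n\bigl(1+O(L/n)\bigr),\qquad n^2\E s_n^{2Z}\sim e^{w_n}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{limit} for $c<\infty$]
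We use Lemma \ref{binom} and its notation. Put $\Sigma_n^*:=n\sqrt{V_n^*}$, so that
$\Sigma_n^*\ge n^{1/2+\delta}$ and $\Sigma_n^*\ge ns_n^{k_n}$. We have
$V_n\le V_n^*+Cs_n^{2\kk}\le(\log L)^CV_n^*$. Hence
$L^{-1/2}\Sigma_n=o(\Sigma_n^*)$. We will see that the normalizing sequences are of
order $\Sigma_n^*$.

Write $g(k)=ns_n^{\hat k}\gamma_n(\hat k/d)$. By Lemma \ref{window}(b) and dominated
convergence,
\begin{equation}\label{gamma}
\gamma_n(y)=\int_{\mathcal I}e^{-m(x)-xy}\,dx\longrightarrow
\int_{\mathbb R}\exp(-e^{-sx}-xy)\,dx=\frac{\Gamma(y/s)}s,
\end{equation}
uniformly for $y$ in compact subsets of $(0,\infty)$. Thus $g(k)\le Cns_n^k$ for
$k\le d+1$. As $g$ is non-increasing and $s_n^d\le\E s_n^Z=1/n$, we also have
$g(k)\le C$ for $k>d$. By Lemma \ref{degstat}(a), the contribution of
$g\,1_{(d,\infty)}$ and the second sum in \eqref{Sn} are both
$\OP(\sqrt{nL})=o_\P(\Sigma_n^*)$. For fixed $l\ge0$, Lemma \ref{binom} gives
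\begin{equation}\label{low}
n\E[g(Z);Z<k_n-l]\le C\,ns_n^{k_n}(a_n/s_n)^l,\qquad\text{where } a_n/s_n\to a/s<1 .
\end{equation}
It remains to treat $g_l:=g\,1_{[k_n-l,d]}$. We have
$n\E g_l(Z)^2=O((\Sigma_n^*)^2)$ and $0\le g_l(k)\le Cns_n^k$. Apply
Lemma \ref{degstat}(b) to a constant multiple of $g_l/\Sigma_n^*$. Its error is
$O(\sqrt{nd}/\Sigma_n^*)=o(1)$. So, in finding the limit law of
$\sum_v(g_l(d_v)-\E g_l(Z))/\Sigma_n^*$, we may replace the degrees by independent
copies of $Z$.

\emph{The case $c\ge c^*$.} Now $a\le s^2$. For each fixed $j\ge0$, the value
$k_n+j$ contributes at least $(1-o(1))s_n^{2k_n}$ to $V_n^*$. Hence
$ns_n^{k_n}=o(\Sigma_n^*)$. By \eqref{low} we may take $l=0$, and
$\max g_0=o(\Sigma_n^*)$.

Consider the weights $s_n^{2k}\P(Z=k)$, $k\ge k_n$. The quotient of consecutive
weights decreases in $k$ and equals $(s^2+o(1))d/k$ for $k\asymp d$. Since
$k_n\le(s^2+o(1))d$, all but a vanishing fraction of the total weight sits at
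$k=(s^2+o(1))d$. By \eqref{gamma} and $\E g_0(Z)\le C$,
\[
n\V g_0(Z)\sim\frac{\Gamma(s)^2}{s^2}(\Sigma_n^*)^2 .
\]
Lindeberg's theorem proves (b). If $c>c^*$, then $a<s^2$, and the weights with
$k<k_n$ are negligible as well. By \eqref{w} and $w_n\to\infty$ we get
$(\Sigma_n^*)^2\sim n(e^{w_n}-1-w_n)$, which proves (a).

\emph{The case $c<c^*$.} Now $s^2<a<s$, and Lemma \ref{binom} gives
$\Sigma_n^*\asymp ns_n^{k_n}$. Let $\rho_n\to\rho$. Among $n$ independent copies of
$Z$, the numbers of those equal to $k_n+j$, $|j|\le l$, converge jointly to the
$N_j$. By \eqref{gamma}, $g(k_n+j)/(ns_n^{k_n})\to s^j\Gamma(a/s)/s$. After division
by $ns_n^{k_n}$, the values in $(k_n+l,d]$ contribute a variance of at most
$C(s_n^2/a_n)^l$. Letting $l\to\infty$ and using \eqref{low}, we obtain the
convergence in (c). The limiting series converges in $L^2(\P)$ over $j\ge0$ and in
$L^1(\P)$ over $j<0$. Its L\'evy measure $\rho\sum_ja^{-j}\delta_{s^j}$ is multiplied
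by $a$ under the map $y\mapsto sy$, and there is no Gaussian part. So it is
semistable with index $\log a/\log s\in(1,2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{limit} for $c=\infty$]
Here $s=1$ and $w_n\asymp L^2/d=o(L)$. By \eqref{w} we have $\Sigma_n\le C\sigma_n$.
Also $\sigma_n\ge w_n\sqrt{n/2}$. By Lemma \ref{window}(a), we may replace $\hat k$
by $k$ and $m$ by $m_0$ in the definition of $S_n$, at the cost of $\OP(n^{-10})$.
Introduce the U-statistics
\[
T_j:=\sum_v\ \sum_{\{e_1,\dots,e_j\}}\xi_{e_1}\cdots\xi_{e_j},
\]
where the inner sum runs over the sets of $j$ distinct pairs containing $v$. They are
orthogonal, $T_1=\sum_v(d_v-\E Z)$, and $\V T_j=n\binom{n-1}j(p(1-p))^j$ for
$j\ge2$. By \eqref{prod},
\begin{equation}\label{split}
S_n=\Bigl(\Theta-\int_{\mathcal I}m_0e^{-m_0}\beta\,dx\Bigr)T_1
+\int_{\mathcal I}m_0e^{-m_0}\,T(x)\,dx,\qquad
T(x):=\sum_{j\ge2}(-\beta(x))^jT_j .
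\end{equation}
Lemma \ref{window} shows that $m_0e^{-m_0}\le Ce^{-\delta|x|}$ on $\mathcal I$, and
that its integral tends to $1$.

The linear term cancels. Integration by parts gives
$\Theta=-\int_{\mathcal I}\theta\,m_0'e^{-m_0}dx+O(n^{-10})$. By \eqref{logder},
$-m_0'=m_0(1+O(\theta))$, and also $\beta=\theta(1+O(\theta))$. Hence the coefficient
of $T_1$ is $O(L^2/d^2)$, and the first term in \eqref{split} is
$\OP(\sigma_n/\sqrt d)$.

Next we replace $T(x)$ by $T(0)$. Uniformly in $x,x'\in\mathcal I$,
\[
\E\,T(x)T(x')=n\Bigl(\Bigl(1+\frac y{n-1}\Bigr)^{n-1}-1-y\Bigr)\sim n(e^y-1-y),
\]
where $y:=(n-1)p(1-p)\beta(x)\beta(x')\asymp w_n$. We have
$|\log(\beta(x)/\beta(0))|\le C|x|/L$, and the derivative of $\log(e^y-1-y)$ with
respect to $\log y$ lies between $0$ and $2+y=o(L)$. Together with \eqref{w} this
gives
\[
\E\,T(x)T(x')=\sigma_n^2\exp\bigl(o(1+|x|+|x'|)\bigr)\qquad\text{uniformly in }x,x'\in\mathcal I.
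\]
So the $L^2(\P)$-norm of $(T(x)-T(0))/\sigma_n$ tends to $0$ for fixed $x$, and is at
most $Ce^{o(|x|)}$. By dominated convergence, $S_n=(1+o(1))T(0)+o_\P(\sigma_n)$.

It remains to show that $T(0)/\sigma_n\Rightarrow\mathcal N(0,1)$. Passing to
subsequences, we may assume that $p\to p_0<1$ and $w_n\to w\in[0,\infty]$.

Let $w<\infty$. We use the following case of Janson's theorem on centered subgraph
counts (\cite{Jan94}, see also \cite[Theorem 6.43]{JLR00}), applied to stars: if
$np\to\infty$ and $p\to p_0<1$, then any finitely many of the $T_j/\sqrt{\V T_j}$
converge jointly to independent standard normal variables. The $j$-th term of
$T(0)/\sigma_n$ has variance asymptotic to $w_n^j/(j!\,(e^{w_n}-1-w_n))$, and the
total variance of the terms with $j>l$ is small for large $l$, uniformly in $n$. The
claim follows.

Let $w=\infty$. We have $T(0)=\sum_v(ns_n^{d_v}-1)+\beta(0)T_1$, and the last term is
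$\OP(\sqrt{nw_n})=o_\P(\sigma_n)$. Apply Lemma \ref{degstat}(b) to a constant multiple
of $k\mapsto ns_n^k/\sigma_n$. Its error is
$O(\sqrt{nd}\,(1-s_n)/\sigma_n)=O(\sqrt{w_n}e^{-w_n/2})=o(1)$, so we may again pass to
independent degrees. By \eqref{prod}, $\E(ns_n^Z)^4\le e^{Cw_n}=n^{o(1)}$. Hence
Lyapunov's condition holds, and \eqref{w} identifies the variance.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{dense}}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{main}]
Statements (a)--(c) follow from Propositions \ref{reduce} and \ref{limit} by
Slutsky's theorem, for each of $\tc$, $\tc^\pi$ and $\tc^1$. If $c<c^*$, the bounded
sequence $(\rho_n)$ has a convergent subsequence, along which the limit is
nondegenerate and not Gaussian. By the convergence of types theorem, no other
centering and scaling can produce a standard normal limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dense}]
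We may assume that $G$ is good. By \eqref{good} and \eqref{mix},
\[
Y(v,v)=P^2(v,v)-2\pi_v+O(d^{-3/2})=\frac{1/p-2}n+O\bigl(\sqrt L\,n^{-3/2}\bigr).
\]
The expected maximum $F$ is increasing and homogeneous of degree one in the means
$(1+Y(v,v))/\pi_v$. So Theorem \ref{det}(b) gives
\begin{equation}\label{d1}
\tc=\Bigl(1+\frac{1/p-2}n\Bigr)F_0-1+O\Bigl(\frac{L^{3/2}}{\sqrt n}\Bigr),
\end{equation}
where, with $y_v:=n\pi_v-1$,
\[
F_0:=n\int_0^\infty\Bigl(1-\prod_v\bigl(1-e^{-(1+y_v)r}\bigr)\Bigr)dr=O(nL).
\]
We have $\sum_vy_v=0$ and $\max_v|y_v|=O(\sqrt{L/n})$. The average degree is
$\E Z+\OP(1)$. Furthermore,
\[
\sum_v(d_v-\E Z)^2=2T_2+2\sum_e\xi_e^2=2T_2+n^2p(1-p)+\OP(n).
\]
The sum $\sum_v(d_v-\E Z)^3$ has mean $O(n^2)$ and, by Lemma \ref{degstat}(a),
variance $O(n^4)$. Consequently,
\begin{equation}\label{d2}
\sum_vy_v^2=\frac{1-p}p+\frac{2T_2}{n^2p^2}+\OP\Bigl(\frac1n\Bigr),\qquad
\Bigl|\sum_vy_v^3\Bigr|+\sum_vy_v^4=\OP\Bigl(\frac1n\Bigr).
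\end{equation}
We expand $\log(1-e^{-(1+y)r})$ to third order in $y$. Uniformly in
$r\in[L/2,5L]$, the product in $F_0$ equals
\[
(1-e^{-r})^n\Bigl(1-\frac{r^2e^{-r}}{2(1-e^{-r})^2}\sum_vy_v^2
+\OP\Bigl(L^4e^{-r}\Bigl(\frac1n+e^{-r}\Bigr)\Bigr)\Bigr).
\]
Using the main terms of this expansion outside $[L/2,5L]$ as well changes $F_0$ by
$O(n^{-2})$. The maximum of $k$ independent standard exponential variables has mean
$\hn_k$ and variance $\sum_{j\le k}j^{-2}$. Hence
\[
n\int_0^\infty r^2e^{-r}(1-e^{-r})^{n-2}dr
=\frac n{n-1}\Bigl(\hn_{n-1}^2+\sum_{j<n}\frac1{j^2}\Bigr)
=\hn_n^2+\frac{\pi^2}6+O\Bigl(\frac{L^2}n\Bigr),
\]
and
\[
F_0=n\hn_n+\frac12\Bigl(\hn_n^2+\frac{\pi^2}6\Bigr)\sum_vy_v^2+\OP\Bigl(\frac{L^4}n\Bigr).
\]
By \eqref{d1} and \eqref{d2}, the expression in Theorem \ref{dense} therefore equals
$T_2/\sqrt{\V T_2}+o_\P(1)$. We have seen in Section \ref{sec:lim} that this is
asymptotically standard normal.
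\end{proof}

\appendix
\section{Auxiliary results}

\begin{lem}\label{binom}
Let $c<\infty$. Then $k_n/d\to a$ and $a<s$, and $s^2-a$ has the sign of $c-c^*$.
There is a sequence $a_n\to a$ such that
\[
n\P(Z=k_n+j)\le\rho_na_n^{-j}\qquad\text{for all }j\in\mathbb Z,
\]
with asymptotic equality for fixed $j$. Moreover, $1\le\rho_n\le1/a+o(1)$ and
\[
V_n^*:=n\E[s_n^{2Z};Z\ge k_n]\ge n^{-1+\delta}.
\]
\end{lem}

\begin{proof}
The function $f(y):=1-c(1-y+y\log y)$ increases on $(0,1)$ and vanishes at $a$. By
Stirling's formula, $n\P(Z=\lfloor yd\rfloor)=n^{f(y)+o(1)}$. The quotient
\[
\frac{\P(Z=k+1)}{\P(Z=k)}=\frac{(n-1-k)p}{(k+1)(1-p)}
\]
decreases in $k$. Hence $k_n/d\to a$. Taking for $1/a_n$ the value of the quotient at
$k_n$ gives the claims on $\P(Z=k_n+j)$, and $j=-1$ gives the bound on $\rho_n$.
Next, $f(s)=-cs\log s>0$ and
\[
f(s^2)=s\Bigl(2(c-1)\log\frac c{c-1}-1\Bigr).
\]
The bracket increases in $c$ and vanishes at $c^*$. Finally, the weights
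$ns_n^k\P(Z=k)$ form a binomial distribution with mean $(s+o(1))d$. For $s<s'<1$ it
gives mass $1-o(1)$ to $[k_n,s'd]$. By Cauchy-Schwarz,
$1-o(1)\le nV_n^*\,\P(Z\le s'd)$, and the last probability is at most $n^{-\delta}$.
\end{proof}

\begin{lem}\label{window}
With the notation of Section \ref{sec:deg} and $m_0(x)=n\E e^{-\theta Z}$, the
following holds.
\begin{enumerate}
\item[(a)] $n\P(Z<\kk)\to0$. On $\mathcal I$ we have
$0\le m_0-m\le n\E[e^{-\theta Z};Z<\kk]\le n^{-\delta}$. If $c=\infty$, these
quantities are smaller than any power of $n$.
\item[(b)] $m(x)\to e^{-sx}$ for fixed $x$, $m(-x_0)=L^{3+o(1)}$ and
$m(x_1)\le n^{-20}$. Moreover, $m(x)\le e^{-\delta x}$ for $x\ge0$, and
$m(x)\ge\frac12e^{\delta|x|}$ for $x\le0$.
\item[(c)] $1/2n\le V_n\le n^{-\delta}$, $\sup_{\mathcal I}V=O^*(V_n)$ and
$\int_{\mathcal I}e^{-m/2}\sqrt V\,dx\le C\sqrt{V_n}$.
\end{enumerate}
\end{lem}

\begin{proof}
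(a) For $c=\infty$ use Chernoff's bound. For $c<\infty$ use Lemma \ref{binom}. Since
$a<s$, it gives $n\E[e^{-\theta Z};Z<\kk]\le Ce^{x_0}s_n^{k_n}\le n^{-\delta}$.

(b) We have $m_0(0)=1$ and
\begin{equation}\label{logder}
-\frac{m_0'(x)}{m_0(x)}=\frac{(1-1/n)e^{-\theta}}{1-p+pe^{-\theta}},
\end{equation}
which tends to $s$ uniformly for $|x|\le x_0$. With (a), this gives the first two
claims. The others follow from $\frac12\le m(0)\le1$ and $\hat Z\ge\kk\ge\delta d$.

(c) We have $m(0)^2/n\le V_n\le s_n^{\kk}\,m(0)$, and $V(x)\le e^{-\delta x}V_n$ for
$x\ge0$. Let $-x_0\le x\le0$. An increasing and a decreasing function of $\hat Z$ are
negatively correlated, so $V(x)\le V_n\E e^{2|x|\hat Z/d}\le e^{C|x|}V_n$. Now use
(b).
\end{proof}

\begin{lem}\label{degstat}
Let $f$ be a real function on $\{0,\dots,n-1\}$ and $Z'\sim\mathrm{Bin}(n-2,p)$. Then
\begin{enumerate}
\item[(a)] $\V\sum_vf(d_v)\le2n\V f(Z)$,
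\item[(b)] $\bigl|\E e^{\mathrm i\sum_vf(d_v)}-(\E e^{\mathrm if(Z)})^n\bigr|
\le n\sqrt{d\,\V f(Z)}\;\E|f(Z'+1)-f(Z')|$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $u\ne v$ the degrees $d_u,d_v$ are independent given $A_{uv}$. So the
covariance of $f(d_u)$ and $f(d_v)$ is $\V\,\E[f(d_v)\mid A_{uv}]$. By Bessel's
inequality, its sum over $u\ne v$ is at most $\V f(Z)$.

(b) Let $\Pi_k:=\prod_{v\le k}e^{\mathrm if(d_v)}$ and
$\epsilon:=\E|f(Z'+1)-f(Z')|$. Consider the conditional expectation of $\Pi_{k-1}$
given the edges at $k$. Switching one of these edges changes it by at most
$\epsilon$. By the Efron-Stein inequality its variance is at most $d\epsilon^2$.
Since $d_k$ is a function of the same edges, Cauchy-Schwarz gives
\[
\bigl|\E\Pi_k-\E\Pi_{k-1}\,\E e^{\mathrm if(Z)}\bigr|\le\epsilon\sqrt{d\,\V f(Z)} .
\]
Induction over $k$ completes the proof.
\end{proof}

\end{document}
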